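# When Fitness Centrality finds a near-optimal attack: sparse random graphs and planar graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitness Centrality is used to choose a given number (the *budget*) of vertices whose removal isolates as many other vertices as possible, an NP-hard task. We study the unregularized iteration, with a small random damping that breaks ties. We prove that one ranking, computed in a number of steps independent of the number $n$ of vertices, is optimal up to $\varepsilon n$, with probability at least $1-\varepsilon$ for large $n$. On the random graph $G(n,c/n)$ this holds for all budgets at once if $c\le e$, and for an explicit initial range of budgets if $c>e$. On every planar graph of bounded degree it holds as long as the marginal return of a removal is at least a fixed $t>1$. The iteration also produces an upper bound that certifies the result. On $G(n,c/n)$ this bound is asymptotically tight at all budgets, as the damping vanishes, if and only if $c\le e$. In contrast, the regularized ranking falls short of the optimum on $G(n,c/n)$ by a positive fraction of $n$ at some budget, whatever the regularization parameter.

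## 1 Introduction

A standard test of a centrality measure is to delete the vertices of a network in the order that it suggests and to record the damage [1]. Such tests compare one heuristic with another. They do not tell us how far either is from the best possible attack, which is usually NP-hard to find. It is not even clear that any ranking can be nearly optimal, since the best sets of different sizes need not be nested.

*Fitness Centrality* was introduced by Servedio, Bellina, Calò and De Marzo [2] with this test in mind. Their experiments indicate that it is particularly good at finding vertices whose removal leaves many others isolated. The measure descends from the Economic Fitness Complexity algorithm [3], which had also performed very well in extinction experiments on ecological networks [4]. For a graph with adjacency matrix $A$, one iterates the map
$$T_\delta(x)=\delta\mathbf 1+A\,\mathrm{inv}(x),$$
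where $\mathrm{inv}(x)$ is the entrywise reciprocal of $x$.

For $\delta=0$ the iterates often diverge [5, 6], and for this reason a parameter $\delta>0$ was added in [7]. Deniskin and Benzi [8] proved that for $\delta>0$ the iteration converges to a unique fixed point on every graph. Their theorem shows that the regularized centrality is well defined. It leaves open whether the ranking does the job for which it was designed.

More is known about the divergent case through its equivalence with Sinkhorn scaling [9]. The limiting behavior of Sinkhorn's algorithm without a fixed point is described in [10, 11], with quantitative bounds in [12]. The work closest to ours is that of Hayashi, Hirai and Sakabe [10], who show that the algorithm identifies the parametric Hall blockers of a bipartite graph. In the present language, these are optimal attacks for certain special budgets, at the corners of a concave envelope. Two consecutive corners can be a positive fraction of $n$ apart, and nothing follows for the budgets in between. For $G(n,c/n)$ with $c\le e$, the analysis of Karp and Sipser [13] gives near-optimal attacks in the range of budgets where each further removal isolates one vertex. For planar graphs, separators give approximation algorithms [14], which are unrelated to any centrality.

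In this paper we show that the unregularized iteration is nearly optimal between the corners too. We damp it at each vertex by a small random amount, of size at most $\gamma$. We then remove vertices in decreasing order of score, postponing those that are already isolated. If the number of steps tends to infinity, however slowly, this attack is optimal up to $O(\gamma n)+o(n)$ simultaneously for

- all budgets on $G(n,c/n)$, if $c\le e$;
- all budgets up to an explicit $\kappa(c)n$ on $G(n,c/n)$, for every $c>0$;
- all budgets with marginal return at least a fixed $t>1$, on every planar graph of bounded degree.

In each case the iteration itself supplies an upper bound that proves near-optimality. For $c>e$ there is a budget at which no attack comes close to that bound. We also show that on $G(n,c/n)$ the fixed point of $T_\delta$ loses a positive fraction of $n$ at some budget, uniformly in $\delta>0$. The rates at which the unregularized scores diverge thus carry information that regularization discards.

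The main difficulty is to prove that no positive fraction of the vertices shares a single positive growth rate. For random graphs we use a recursion on trees, of the kind developed for load balancing by Hajek [15] and by Anantharam and Salez [16]. The new ingredient is a renewal estimate, which shows that the recursion contracts the Kolmogorov distance in the relevant region, even at $c=e$. For planar graphs we adapt the argument of Aizenman and Wehr [17] for the two-dimensional random field Ising model.

Section 2 defines the attack, and Section 3 bounds its error on a general graph. Sections 4 and 5 treat random and planar graphs. Section 6 states the main result and examines its hypotheses. Section 7 lists some open questions.

## 2 Preliminaries

We write $z_+=\max\{z,0\}$. A random variable is $o_P(n)$ if its ratio to $n$ tends to zero in probability.

### 2.1 Graph notions

All graphs are simple, undirected and unweighted. The graph $G$ has vertex set $V$, with $n$ vertices and $m$ edges. The neighborhood of $i$ is $N(i)$, its degree is $d_i$, and $N(I)=\bigcup_{i\in I}N(i)$. The set of vertices of degree zero is $V_0$, and $V_+=V\setminus V_0$.

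Throughout, $C$ is a constant such that $\sum_j d_j^2\le Cn$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in X}d_j\le\sqrt{Cn|X|}\qquad\text{for all }X\subseteq V.\tag{1}$$

**Definition 1.** For $S\subseteq V$ and a *budget* $b\in\{0,\dots,n\}$, let
$$\mathrm{iso}(S)=\#\{i\notin S:\ N(i)\subseteq S\},\qquad \mathrm{opt}(b)=\max_{|S|=b}\mathrm{iso}(S).$$
For $t>1$, let $b_t$ be the largest maximizer of $\mathrm{opt}(b)-tb$.

The concave envelope of $\mathrm{opt}$ has slope at least $t$ on $[0,b_t]$. This is what we mean by budgets with marginal return at least $t$. Computing $\mathrm{opt}$ is NP-hard, because $\mathrm{opt}(b)=n-b$ exactly when $G$ has a vertex cover of size $b$.

### 2.2 The iteration and the attack

**Definition 2.** An *allocation* is a family $\phi_{ij}\ge0$, indexed by ordered pairs of adjacent vertices, such that $\sum_j\phi_{ij}=1$ for all $i\in V_+$. The *load* of $j$ is $\ell_j=\sum_i\phi_{ij}$.

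Note that $\ell_j\le d_j$ and $\sum_j\ell_j\le n$.

**Definition 3.** Fix $\gamma\in(0,1]$, and let the numbers $p_j$ be independent and uniform on $[1,1+\gamma]$, independently of $G$. The *damped iteration* on $V_+$ starts from $x^{(0)}=\mathbf 1$ and is given by
$$\phi^{(k)}_{ij}=\frac{1/x^{(k)}_j}{\sum_{l\in N(i)}1/x_l^{(k)}},\qquad \ell^{(k)}_j=\sum_{i\in N(j)}\phi_{ij}^{(k)},\qquad x_j^{(k+1)}=x_j^{(k)}\big(\ell_j^{(k)}\big)^{1/p_j}.$$

Since $x_j^{(k)}\ell_j^{(k)}=[T_0(T_0(x^{(k)}))]_j$, the choice $\gamma=0$ would give the even iterates of the standard unregularized method. Each step costs $O(m)$ operations.

**Definition 4.** Rank $V_+$ by decreasing $x^{(k)}$, with ties broken arbitrarily. Let $Z$ consist of $V_0$ and of the vertices ranked after all their neighbors. The *Fitness attack* removes the vertices of $V\setminus Z$ in the order of the ranking, and then those of $Z$. The number of isolated vertices after $b$ removals is $\mathrm{att}(b)$.

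The set $Z$ is independent, and a vertex outside $Z$ still has a neighbor when it is removed. Hence $\mathrm{att}(b)$ is nondecreasing for $b\le n-|Z|$, and equals $n-b$ from then on.

**Proposition 1.** *Let*
$$U(b)=|V_0|+\max_{|S|=b}\sum_{j\in S}\ell_j^{(k)},\qquad \mathrm{ub}(b)=\min\{U(b),\,n-b\}.$$
*Then $\mathrm{att}(b)\le\mathrm{opt}(b)\le\mathrm{ub}(b)$.*

*Proof.* A vertex $i\in V_+$ with $N(i)\subseteq S$ contributes one unit to the total load of $S$. Moreover, only $n-b$ vertices remain after $b$ removals. ∎

The error of the attack is therefore at most the computable quantity
$$\mathrm{gap}(b)=\mathrm{ub}(b)-\mathrm{att}(b),$$
which vanishes for $b\ge n-|Z|$.

## 3 Theoretical aspects for general graphs

We first identify the growth rates of the scores and show that the iteration finds them at a speed independent of $n$. We then bound the gap. Up to Corollary 5, the results hold for every choice of $p_j\in[1,1+\gamma]$.

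### 3.1 Levels

Let $\phi^*$ be an allocation whose loads $\ell^*$ minimize the strictly convex function
$$f(\ell)=\sum_{j\in V_+}\frac{\ell_j\log\ell_j-\ell_j}{p_j}.$$
This is a balanced allocation in the sense of [15]. Its loads are unique. They are positive on $V_+$, because $z\log z$ has slope $-\infty$ at zero.

**Definition 5.** The *level* of $j$ is $s_j=p_j^{-1}\log\ell_j^*$, with $s_j=-\infty$ on $V_0$. We set $\sigma_i=\min_{j\in N(i)}s_j$ and
$$H_s=\{j:\ s_j>s\},\qquad D_s=\{i\in V_+:\ \sigma_i>s\}=\{i\in V_+:\ N(i)\subseteq H_s\}.$$

Moving mass between two neighbors of $i$ cannot decrease $f$, and so
$$\phi^*_{ij}>0\ \Longrightarrow\ s_j=\sigma_i.\tag{2}$$

**Proposition 2.** *Let $s\ge0$.*

*(a) $|D_s|=\sum_{j\in H_s}\ell_j^*$, and $D_s\cap H_s=\emptyset$.*

*(b) If $t>e^{2s}$, then $b_t\le|H_s|$.*

*(c) If $|X|=b$ and $q=(b-|H_s|)_+$, then*
$$\sum_{j\in X}\ell_j^*\le|D_s|+C\gamma n+\min\{\sqrt{Cnq},\ e^{2s}q\}.$$

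*Proof.* (a) By (2), the vertices of $D_s$ send all their mass to $H_s$, and the other vertices send none. Now let $Q=D_0\cap H_0$. If $j\in Q$ and $\phi^*_{ij}>0$, then $\sigma_i=s_j>0$ and $s_i\ge\sigma_j>0$, so $i\in Q$. The total load of $Q$ is thus at most $|Q|$. Every load in $Q$ exceeds $1$, so $Q$ is empty.

(b) Let $S$ maximize $\mathrm{iso}(S)-t|S|$. A vertex isolated by $S$ but not by $S\cap H_s$ has $\sigma_i\le s$, so it sends all its mass to $S\setminus H_s$. Hence
$$\mathrm{iso}(S)-\mathrm{iso}(S\cap H_s)\le e^{2s}|S\setminus H_s|.$$
Maximality forces $S\subseteq H_s$.

(c) If $s_j\le0$, then $\ell_j^*\le e^{s_j}$. If $s_j>0$, then
$$0\le\ell_j^*-e^{s_j}\le\gamma\,\ell_j^*\log\ell_j^*\le\gamma d_j^2.$$
The set $H_s$ contains the largest values of $e^{s_j}$. By (a), the $|H_s|$ largest loads therefore sum to at most $|D_s|+C\gamma n$. Each of the next $q$ loads is at most $e^{2s}$, and their sum is also bounded by (1). ∎

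### 3.2 Convergence of the growth rates

The damped iteration is entropic mirror descent on $f$. The following proof uses the standard three-point argument, as in [18].

**Theorem 3.** *For every $k\ge1$,*
$$\|\ell^{(k)}-\ell^*\|_1\le4\sqrt{\frac{mn}{k}},\qquad \sum_{i,j}\phi^{(k)}_{ij}(s_j-\sigma_i)\le\frac{2m}{k},\tag{3}$$
$$\sum_{j\in V_+}\Big(\big(x_j^{(k)}\big)^{p_j/(2k)}-e^{p_js_j/2}\Big)^2\le\frac{4m}{k}.\tag{4}$$

*Proof.* Let $\mathrm{kl}(u,v)=u\log(u/v)-u+v$, which is at least $(\sqrt u-\sqrt v)^2$. Put
$$\mathrm{KL}(\phi,\phi')=\sum_{i,j}\mathrm{kl}(\phi_{ij},\phi'_{ij}),$$
$$\mathcal B(\ell,\ell')=\sum_j\frac{\mathrm{kl}(\ell_j,\ell_j')}{p_j}=f(\ell)-f(\ell')-\langle\nabla f(\ell'),\ell-\ell'\rangle.$$
For two allocations and their loads, the log-sum inequality and $p_j\ge1$ give $\mathrm{KL}\ge\mathcal B$.

Let $g=\nabla f(\ell^{(r)})$. Then $\phi^{(r+1)}_{ij}=\phi^{(r)}_{ij}e^{-g_j}/z_i$ for suitable normalizing constants $z_i$. For any allocation $\phi$ with loads $\ell$, it follows that
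$$\begin{aligned}\mathrm{KL}(\phi,\phi^{(r)})-\mathrm{KL}(\phi,\phi^{(r+1)})&=\langle g,\ell^{(r+1)}-\ell\rangle+\mathrm{KL}(\phi^{(r+1)},\phi^{(r)})\\&\ge\langle g,\ell^{(r+1)}-\ell\rangle+\mathcal B(\ell^{(r+1)},\ell^{(r)})\\&=f(\ell^{(r+1)})-f(\ell)+\mathcal B(\ell,\ell^{(r)}).\end{aligned}$$
The choice $\phi=\phi^{(r)}$ shows that $f(\ell^{(r)})$ is nonincreasing. Now take $\phi=\phi^*$ and sum over $r<k$. Since $\mathrm{KL}(\phi^*,\phi^{(0)})\le\sum_{i\in V_+}\log d_i\le2m$, we get
$$f(\ell^{(k)})-f(\ell^*)\le\frac{2m}{k},\qquad \frac1k\sum_{r<k}\mathcal B(\ell^*,\ell^{(r)})\le\frac{2m}{k}.\tag{5}$$

By (2), the first left-hand side equals
$$\mathcal B(\ell^{(k)},\ell^*)+\sum_{i,j}\phi^{(k)}_{ij}(s_j-\sigma_i),$$
and both terms are nonnegative. This gives the second bound in (3). As $p_j\le 2$, it also gives $\sum_j\big((\ell_j^{(k)})^{1/2}-(\ell_j^*)^{1/2}\big)^2\le4m/k$, and the first bound in (3) follows by Cauchy–Schwarz.

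Finally, $\mathrm{kl}(u,v)$ is convex in $\log v$, and the geometric mean of $\ell_j^{(0)},\dots,\ell_j^{(k-1)}$ is $(x_j^{(k)})^{p_j/k}$. Jensen's inequality turns the second bound in (5) into (4). ∎

### 3.3 A bound on the gap

**Theorem 4.** *Let $0<\zeta\le s$, and put*
$$S=\{j\in V_+:\ x_j^{(k)}>e^{ks}\},\qquad \Delta=\#\{j:\ |s_j-s|\le\zeta\}+\frac{16m}{k\zeta^2}.$$
*Then $|S\,\triangle\,H_s|\le\Delta$. All but at most $2\sqrt{Cn\Delta}$ vertices of $D_s$ lie in $Z$ and are isolated by the first $|S\setminus Z|$ removals. For every $b\ge|S|$,*
$$\mathrm{gap}(b)\le C\gamma n+2\sqrt{Cn\Delta}+\sqrt{Cn\,(b-|H_s|)_+}+4\sqrt{mn/k}.$$

*Proof.* Let $X=S\,\triangle\,H_s$. For $j\in X$, the number $s$ lies between $s_j$ and $k^{-1}\log x_j^{(k)}$. If in addition $|s_j-s|>\zeta$, then $j$ contributes at least $\zeta^2/4$ to (4). Therefore $|X|\le\Delta$.

By (1), at most $2\sqrt{Cn\Delta}$ vertices lie in $X\cup N(X)$. Any other $i\in D_s$ satisfies $N(i)\subseteq S$, and also $i\notin S$ by Proposition 2(a). Since $S$ is an initial segment of the ranking, $i\in Z$ and $N(i)\subseteq S\setminus Z$. This proves the second claim.

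Let $b\ge|S|$. Either $b\ge n-|Z|$ and the gap is zero, or monotonicity gives
$$\mathrm{att}(b)\ge|V_0|+|D_s|-2\sqrt{Cn\Delta}.$$
In the latter case, bound $U(b)$ by (3) and Proposition 2(c). ∎

From now on $\gamma$ and $C$ are fixed, $n\to\infty$, and the number of steps $k=k_n$ tends to infinity at an arbitrary speed.

**Corollary 5.** *Suppose that $|H_s|=h(s)n+o_P(n)$ for every $s>0$, where $h$ is deterministic and continuous on $(0,\infty)$. If $\bar b_n\le h(0+)n+o_P(n)$, then*
$$\max_{b\le \bar b_n}\mathrm{gap}(b)\le C\gamma n+o_P(n).$$

*Proof.* For fixed $s>0$, take $\zeta=k^{-1/4}$. By continuity of $h$, Theorem 4 applies with $\Delta=o_P(n)$.

Fix $\varepsilon>0$. Since $h(s)\le e^{-s}$, we can choose finitely many values of $s$ at which $h$ equals each positive multiple of $\varepsilon$ below $h(0+)$. If $2\varepsilon<b/n\le h(0+)+\varepsilon$, one of these values satisfies
$$h(s)+\varepsilon<b/n\le h(s)+2\varepsilon.$$
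Theorem 4 then gives $\mathrm{gap}(b)\le C\gamma n+\sqrt{3C\varepsilon}\,n+o_P(n)$, uniformly in $b$. For $b\le2\varepsilon n$, we have $\mathrm{gap}(b)\le\sqrt{Cnb}$ by (1). Now let $\varepsilon\to0$. ∎

## 4 Sparse random graphs

In this section $G=G(n,c/n)$ with $c>0$ fixed. With probability tending to one, we may take $C=c^2+c+1$.

### 4.1 The limiting tree

Let $\psi(a)=c\exp(-ce^{-a})$. Let $w$ be the smallest fixed point of $\psi$, and put
$$w'=ce^{-w},\qquad \kappa=\kappa(c)=1-(1+w)e^{-w}.$$
Since $\psi(0)>0$, we have $ww'=\psi'(w)\le1$. The number $w'$ is also a fixed point, so $w\le w'$. Thus
$$w\le1,\qquad cwe^{-w}\le1.\tag{6}$$
Moreover $\psi'\le c/e$, with equality at no more than one point. For $c\le e$ the fixed point is therefore unique, and $w=w'$.

We use two known facts.

- The graph $G$, with the marks $p_j$, converges locally in probability to the Galton–Watson tree with Poisson($c$) offspring and independent marks [19].
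- A maximum matching of $G$ leaves $(w/c-\kappa)n+o_P(n)$ vertices unmatched. This is the Karp–Sipser theorem [13]; see also [20].

The next definition expresses leaf removal in the language of games [21].

**Definition 6.** In a locally finite rooted tree, no vertex is *$0$-losing*. A vertex is *$(r+1)$-losing* if each of its children has an $r$-losing child. A vertex is *losing* if it is $r$-losing for some $r$, and *winning* if it has a losing child.

A vertex is losing exactly when all its children are winning, and no vertex is both winning and losing. The root of the Poisson tree is $r$-losing with probability $w_r/c$, where $w_0=0$ and $w_{r+1}=\psi(w_r)$, so that $w_r\uparrow w$. Its number of losing children is thus Poisson($w$), and is at least two with probability $\kappa$.

Root $G$ at a uniform vertex $o$, and decorate it with the numbers $p_j$, $s_j$ and $\phi_{ij}^{(k)}$. By (2), $-\log d_i\le s_j\le\log d_j$ whenever $i\in N(j)$, so these decorations are tight. Every subsequence therefore has a further subsequence along which the decorated graph converges locally in law. It suffices to prove our claims along such a subsequence.

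The limit is the marked Poisson tree, with additional decorations $s_j$ and $\phi_{ij}$. In a local limit of finite graphs, a property that holds almost surely at the root holds almost surely at every vertex [22, Lemma 2.3]. By (3), unless the tree is a single vertex,
$$\sum_j\phi_{ij}=1,\qquad \sum_i\phi_{ij}=e^{p_js_j},\qquad \phi_{ij}>0\ \Longrightarrow\ s_j=\sigma_i.\tag{7}$$

**Lemma 6.** *In the limiting tree, almost surely every vertex $v$ with $\sigma_v>0$ is losing. Moreover, in $G$,*
$$\max_{I\subseteq V}\big(|I|-|N(I)|\big)=(w/c-\kappa)n+o_P(n).\tag{8}$$

*Proof.* The matched vertices of any set $I$ have distinct partners in $N(I)$. This gives the upper bound in (8).

Let $I_r$ be the set of vertices whose ball of radius $2r$ is a tree with an $r$-losing root. Then $|I_r|=w_rn/c+o_P(n)$. If $j\in N(I_r)$ and the ball of radius $2r+1$ around $j$ is a tree, then its root $j$ has two $r$-losing children. Hence $|N(I_r)|\le\kappa n+o_P(n)$. Letting $r\to\infty$ proves (8).

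Fix $s>0$, and let $J=D_s\setminus I_r$. Every vertex of $N(J)\setminus N(I_r)$ has load $\ell_j^*>e^s$, and by (2) all of this load comes from $J$. Thus $|N(J)\setminus N(I_r)|\le e^{-s}|J|$. Applying (8) to $I_r\cup J$, we obtain
$$(1-e^{-s})|J|\le(w-w_r)n/c+o_P(n).$$
In the limit, the probability that $\sigma_o>s$ while $o$ is not $r$-losing is therefore at most $(w-w_r)/(c(1-e^{-s}))$. Let $r\to\infty$ and then $s\to0$.

It follows that every $v$ with $\sigma_v>0$ is losing in the tree rerooted at $v$. It remains losing when one of its children is discarded. ∎

### 4.2 A contraction estimate

Fix $s\ge0$, and write $[z]=\min\{1,z_+\}$. Given a law $\mu$ on $[0,1]$, define
$$\eta=\Big(1-\sum_{l=1}^{N}\xi_l\Big)_+,\qquad \xi'=\Big[e^{ps}-\sum_{l=1}^{N'}\eta_l\Big].$$
Here the $\xi_l$ have law $\mu$, the $\eta_l$ are copies of $\eta$, the variables $N,N'$ are Poisson($c$), and $p$ is uniform on $[1,1+\gamma]$. All of these are independent.

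Let $\mathcal R\mu$ be the law of $\xi'$, and let $a(\mu)=c\,\mathbb P(\eta>0)$. The Kolmogorov distance $d_K$ is the supremum distance between distribution functions.

**Theorem 7.** *If $\tilde\mu$ stochastically dominates $\mu$ and $a=a(\mu)\le1$, then*
$$d_K(\mathcal R\mu,\mathcal R\tilde\mu)\le cae^{-a}\,d_K(\mu,\tilde\mu).$$

*Proof.* Let $d=d_K(\mu,\tilde\mu)$ and $\mu_\tau=(1-\tau)\mu+\tau\tilde\mu$. Let $\pi_\tau$ be the corresponding law of $\eta$. By domination, $a_\tau=a(\mu_\tau)\le a$.

A sum of Poisson($c$) many independent terms of law $\nu$ has law $e^{-c}\sum_q c^q\nu^{*q}/q!$. This is differentiable in total variation along any differentiable path of laws $\nu$, and its derivative is its convolution with $c\dot\nu$. We apply this fact twice, with dots denoting derivatives in $\tau$.

First let $\Sigma$ be the sum of the $\xi_l$. For $y\ge0$ we have $\pi_\tau((y,\infty))=\mathbb P(\Sigma<1-y)$. The number $\dot\mu_\tau((-\infty,z))$ vanishes for $z\le0$ and is always at most $d$ in absolute value. Hence
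$$|\dot\pi_\tau((y,\infty))|=c\,\big|\mathbb E\,\dot\mu_\tau((-\infty,1-y-\Sigma))\big|\le cd\,\pi_\tau((y,\infty)).$$
Taking limits from the left gives
$$|\dot\pi_\tau([y,\infty))|\le cd\,\pi_\tau([y,\infty))\qquad\text{for }y>0.\tag{9}$$

Next let $\Sigma'$ be the sum of the $\eta_l$. Fix $z\in[0,1)$, condition on $p$, and put $L=e^{ps}-z$. Then $\xi'>z$ exactly when $\Sigma'<L$. The measure $\dot\pi_\tau$ is supported on $[0,1]$ and has total mass zero. So (9) gives
$$\Big|\frac{d}{d\tau}\mathbb P(\Sigma'<L)\Big|=c\,\big|\mathbb E\,\dot\pi_\tau((-\infty,L-\Sigma'))\big|\le c^2d\;\mathbb P(\Sigma'<L\le\Sigma'+\eta),$$
where $\eta$ is independent of $\Sigma'$.

Let $R_q$ be the partial sums of independent copies of $\eta$ conditioned to be positive. The number of positive terms in $\Sigma'$ is Poisson($a_\tau$), and so
$$\mathbb P(\Sigma'<L\le\Sigma'+\eta)=\frac{a_\tau}{c}\,e^{-a_\tau}\sum_{q\ge0}\frac{a_\tau^q}{q!}\,\mathbb P(R_q<L\le R_{q+1}).$$
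The events in this sum are disjoint, because an increasing walk crosses $L$ only once. Also $a_\tau^q/q!\le1$, so the sum is at most $1$.

The derivative is therefore at most $ca_\tau e^{-a_\tau}d\le cae^{-a}d$ in absolute value. Integrating over $\tau$ and $p$ completes the proof. ∎

### 4.3 The distribution of the levels

**Proposition 8.** *For every $c>0$, the hypothesis of Corollary 5 holds, with $h(0+)=\kappa$. Moreover, almost surely in the limiting tree:*

*(a) $s_o>0$ if and only if $o$ has at least two losing children;*

*(b) if $s_o\le0$ and $v$ is a losing child of $o$, then $\phi_{vo}=1$.*

*Proof.* Fix $s\ge0$. For each vertex $v$, let $\overline\xi_v^{\,0}=1$, and let $\underline\xi_v^{\,0}$ be the indicator that $v$ has no losing child. With sums running over the children $u$ of $v$, define
$$\overline\eta_v^{\,r}=\Big(1-\sum_u\underline\xi_u^{\,r}\Big)_+,\qquad \underline\xi_v^{\,r+1}=\Big[e^{p_vs}-\sum_u\overline\eta_u^{\,r}\Big],$$
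$$\underline\eta_v^{\,r}=\Big(1-\sum_u\overline\xi_u^{\,r}\Big)_+,\qquad \overline\xi_v^{\,r+1}=\Big[e^{p_vs}-\sum_u\underline\eta_u^{\,r}\Big].$$
These variables depend only on the marked subtree below $v$. They satisfy $\underline\xi^{\,r}\le\overline\xi^{\,r}$, and the laws of both sequences evolve by $\mathcal R$.

*Step 1: comparison with the allocation.* Let $v'$ be the parent of $v$. We claim that
$$s_v\le s\ \Rightarrow\ \phi_{v'v}\le\overline\xi_v^{\,r},\qquad\quad \sigma_v\le s\ \Rightarrow\ \phi_{vv'}\ge\underline\eta_v^{\,r},\tag{10}$$
and, if $s>0$, that
$$s_v\ge s\ \Rightarrow\ \phi_{v'v}\ge\underline\xi_v^{\,r},\qquad\quad \sigma_v\ge s\ \Rightarrow\ \phi_{vv'}\le\overline\eta_v^{\,r}.\tag{11}$$

We use (7) and induction on $r$. The first implication in (10) is trivial for $r=0$. If $\sigma_v\le s$, every child $u$ with $\phi_{vu}>0$ has $s_u\le s$, so the first implication yields the second. If $s_v\le s$, every child has $\sigma_u\le s$, and therefore
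$$\phi_{v'v}=e^{p_vs_v}-\sum_u\phi_{uv}\le e^{p_vs}-\sum_u\underline\eta_u^{\,r}.$$
This gives the first implication for $r+1$.

For (11), suppose that $s_v\ge s>0$. The load of $v$ exceeds $1$, so some child sends mass to $v$. That child is losing by Lemma 6, and thus $\underline\xi_v^{\,0}=0$. The induction now runs as before. If $\sigma_v\ge s$, every child has $s_u\ge s$. If $s_v\ge s$, every child with $\phi_{uv}>0$ has $\sigma_u\ge s$.

Let $\underline\Sigma^r$ and $\overline\Sigma^r$ be the sums of $\underline\eta_u^{\,r}$ and $\overline\eta_u^{\,r}$ over the children of $o$. The same reasoning at the root gives, for $s>0$,
$$\{\underline\Sigma^r>e^{p_os}\}\subseteq\{s_o>s\}\subseteq\{s_o\ge s\}\subseteq\{\overline\Sigma^r\ge e^{p_os}\}.\tag{12}$$

*Step 2: the two bounds meet.* Let $s>0$. The variable $\overline\eta_v^{\,0}$ is the indicator that $v$ is losing. Hence $\underline\xi^{\,1}\ge\underline\xi^{\,0}$, and by induction $\overline\eta^{\,r}$ is nonincreasing in $r$.

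With positive probability, the subtree below $v$ is a path with $2r$ edges that starts at $v$. In that case $v$ is losing, while the recursion gives $\overline\eta_v^{\,r}\le(1-r(e^s-1))_+$. For some $r_0$ we therefore have
$$\bar a:=c\,\mathbb P(\overline\eta^{\,r_0}>0)<w.$$
By (6), $c\bar ae^{-\bar a}<cwe^{-w}\le1$. Apply Theorem 7 at every step $r\ge r_0$. The Kolmogorov distance between the laws of $\underline\xi^{\,r}$ and $\overline\xi^{\,r}$ then tends to zero, and so
$$\mathbb E\big(\overline\Sigma^r-\underline\Sigma^r\big)\le c^2\,\mathbb E\big(\overline\xi^{\,r}-\underline\xi^{\,r}\big)\longrightarrow0.$$

The variable $e^{p_os}$ is independent of both sums and has density at most $1/(\gamma s)$. The first and last events in (12) thus differ by an event whose probability tends to zero. In particular $\mathbb P(s_o=s)=0$, and $h(s)=\mathbb P(s_o>s)$ is continuous on $(0,\infty)$.

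The first event in (12) depends only on a marked ball of fixed radius, so its frequency among the vertices of $G$ converges in probability. This event and $\{s_o>s\}$ are both continuity sets of the limiting law. The expected fraction of vertices at which they disagree therefore vanishes as $n\to\infty$ and then $r\to\infty$. Hence $|H_s|=h(s)n+o_P(n)$, and $h$ does not depend on the subsequence.

*Step 3: the level zero.* At $s=0$, the variable $\underline\eta_v^{\,r}$ is the indicator that $v$ is $(r+1)$-losing. Thus (b) follows from (10).

Suppose that $o$ has two losing children. Then $\underline\Sigma^r\ge2$ at $s=0$ for some $r$. By continuity, $\underline\Sigma^r>e^{p_os}$ for small $s>0$, and (12) gives $s_o>0$. Conversely, if $s_o>0$, at least two children send mass to $o$, and they are losing by Lemma 6. This proves (a), and with it $h(0+)=\kappa$. ∎

### 4.4 The threshold $c=e$

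**Proposition 9.** *If $c\le e$, then $\max_{0\le b\le n}\mathrm{gap}(b)\le C\gamma n+o_P(n)$.*

*Proof.* Since $w=w'$, the probabilities $w/c$ of losing and $1-w'/c$ of winning add up to one. Almost surely, then, every vertex of the limiting tree is winning or losing, for every choice of the root. If $o$ is not isolated, there are three cases.

- If $o$ has at least two losing children, then $s_o>0$.
- If $o$ has no losing child, reroot at any child $j$. Then $j$ has two losing children, namely $o$ and one of its own. Hence $\sigma_o>0$.
- If $o$ has exactly one losing child $j$, then $o$ is the only losing child of $j$ in the tree rerooted at $j$. Proposition 8 gives $\phi_{jo}=\phi_{oj}=1$.

Call two adjacent vertices $i,j$ of $G$ *partners* if $\phi_{ij}^{(k)}>1/2$ and $\phi_{ji}^{(k)}>1/2$. Fix $\varepsilon>0$. By the three cases and Markov's inequality, there is $s\in(0,\varepsilon)$ with the following property. For large $n$, with probability at least $1-\varepsilon$, all but $\varepsilon n$ vertices lie in $V_0\cup H_s\cup D_s$ or have a partner.

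Apply Theorem 4 at this $s$, with $\Delta=o_P(n)$. Since $|S|\le\kappa n+o_P(n)$, Corollary 5 covers the budgets $b\le|S|$. It remains to treat $|S|\le b\le n-|Z|$.

By Theorem 4, only $o_P(n)$ vertices of $H_s\cup D_s$ lie outside $S\cup Z$. So, with at most $\varepsilon n+o_P(n)$ exceptions, each vertex $j\notin S\cup Z$ has a partner $i$. Each of the two is the last neighbor of the other in the ranking. Since $j\notin Z$, it precedes $i$. Hence $i\in Z$, and the removal of $j$ isolates $i$. Consequently
$$\mathrm{att}(b)\ge|V_0|+|D_s|+(b-|H_s|)-\varepsilon n-o_P(n).$$
On the other hand, (3) and Proposition 2(c) give
$$U(b)\le|V_0|+|D_s|+C\gamma n+e^{2\varepsilon}(b-|H_s|)_++o_P(n).$$
Both estimates are uniform in $b$, and $b\ge|H_s|-o_P(n)$. Subtract, and let $\varepsilon\to0$. ∎

**Proposition 10.** *If $c>e$, there is $g(c)>0$, independent of $\gamma$ and $k$, such that*
$$\max_b\big(\mathrm{ub}(b)-\mathrm{opt}(b)\big)\ge g(c)n-o_P(n).$$

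*Proof.* Let $W>1$ solve $We^W=c$. Then $\psi(W)=W$, and $w<W$ by (6). The function $\psi$ is strictly convex on $[0,W]$, so $\psi(a)<a$ on $(w,W)$. Put
$$M(a)=(1+a)e^{-a}+\psi(a)/c.$$
Since $M'(a)=e^{-a}(\psi(a)-a)$, the number $g(c)=\frac12(M(w)-M(W))$ is positive.

Let $I$ attain the maximum in (8). The vertices of $I$ have all their neighbors in $N(I)$, and those of $V\setminus N(I)$ have all their neighbors in $V\setminus I$. Thus $U(b)-b\ge|I|-|N(I)|$ both at $b=|N(I)|$ and at $b=n-|I|$. By concavity of $U$, the same holds at the midpoint, rounded down. At that budget,
$$\mathrm{ub}(b)\ge\tfrac12\big(n+|I|-|N(I)|\big)-1=\tfrac12M(w)n+o_P(n).$$

Now $\mathrm{opt}(b)$ is at most the independence number of $G$, which we bound by the interpolation method [23, 24]. For $\tau\in[0,1]$, place Poisson($\tau cn/2$) edges with independent uniform endpoints, and forbid Poisson($(1-\tau)Wn$) independent uniform vertices. A loop also forbids its vertex.

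Let $\alpha_\tau$ be the largest size of an independent set without forbidden vertices. Let $\rho$ be the fraction of vertices that lie in all such largest sets. One more edge lowers $\alpha_\tau$ by one with probability $\rho^2$, and one more forbidden vertex does so with probability $\rho$. Hence
$$\frac{d}{d\tau}\mathbb E\,\alpha_\tau=n\,\mathbb E\Big(W\rho-\frac c2\rho^2\Big)\le\frac{W^2}{2c}\,n.$$
It follows that $\mathbb E\,\alpha_1\le\big(e^{-W}+W^2/(2c)\big)n=\frac12M(W)n$.

At $\tau=1$, the multigraph can be coupled with $G$ so that the two differ in $O(1)$ edges on average. The independence number of $G$ is within $o_P(n)$ of its mean, by vertex exposure. Therefore $\max_b\mathrm{opt}(b)\le\frac12M(W)n+o_P(n)$. ∎

## 5 Planar graphs

We now consider any sequence of planar graphs with degrees at most $d_{\max}$, and take $C=d_{\max}^2$. The only randomness comes from the damping. Fix $s>0$, and define
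$$\mathcal E(S)=\#\{i\in V_+:\ N(i)\subseteq S\}-\sum_{j\in S}e^{p_js}.$$
This function is supermodular, and almost surely its values are distinct. Its maximizer is $H_s$, because by Proposition 2(a)
$$\mathcal E(S)\le\sum_{j\in S}(\ell_j^*-e^{p_js})\le\sum_{j\in H_s}(\ell_j^*-e^{p_js})=\mathcal E(H_s).$$

For $P\subseteq V$ and $O\subseteq V\setminus P$, consider the set $S\subseteq P$ that maximizes $\mathcal E(S\cup O)$. It increases with $O$. Indeed, if $S$ and $S'$ correspond to $O\subseteq O'$, then supermodularity gives
$$\mathcal E((S\cap S')\cup O)+\mathcal E(S\cup S'\cup O')\ge\mathcal E(S\cup O)+\mathcal E(S'\cup O'),$$
and uniqueness forces $S\subseteq S'$.

Denote the maximizers for $O=\emptyset$ and $O=V\setminus P$ by $S_P^-$ and $S_P^+$. They depend only on the marks in $P$, and
$$S_P^-\subseteq H_s\cap P\subseteq S_P^+.\tag{13}$$
Let $\Gamma(P)=S_P^+\setminus S_P^-$. The same monotonicity shows that $\Gamma(P')\cap P\subseteq\Gamma(P)$ whenever $P\subseteq P'$.

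**Definition 7.** Let $B_R(j)$ be the ball of radius $R$ around $j$. The vertex $j$ is *$R$-undecided* if $j\in\Gamma(B_R(j))$. The set of these vertices is $\Gamma_R$.

The next proof follows the strategy of Aizenman and Wehr [17], with a Gaussian shift in the spirit of [25]. Separators take the place of lattice boxes, and a local variance bound takes the place of the ergodic theorem.

**Lemma 11.** *For every $s>0$, we have $\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E|\Gamma_R|/n=0$.*

*Proof.* The sets $\Gamma_R$ decrease with $R$. If the claim fails, then along a subsequence $\mathbb E|\Gamma_R|/n\to\rho_R$ for every $R$, and $\rho_R\downarrow\rho>0$.

Fix $r\ge R$. One can delete $O(n/\sqrt r)$ vertices of a planar graph so that every remaining component has at most $r$ vertices [14]. We call these components, and the deleted vertices taken singly, *pieces*.

For a piece $P$, let $\partial P$ be the number of vertices that have neighbors both in $P$ and outside $P$. Such a vertex is an endpoint of an edge between two pieces, and it is counted for at most $d_{\max}$ pieces. Hence
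$$\sum_P\partial P\le C_1n/\sqrt r,$$
where $C_1$ depends only on $d_{\max}$. Also $\Gamma_r\cap P\subseteq\Gamma(P)$, because $P\subseteq B_r(j)$ for all $j\in P$.

Write $p_j=1+\gamma\Phi(g_j)$, where the $g_j$ are independent standard Gaussians with distribution function $\Phi$. Replace $g$ by $g+\tau\mathbf 1$, and put
$$F_P(\tau)=\max_{S\subseteq P}\big(\mathcal E(S\cup(V\setminus P))-\mathcal E(V\setminus P)\big)-\max_{S\subseteq P}\mathcal E(S).$$
For every $S$, the two quantities being maximized differ by a number in $[0,\partial P]$. So $0\le F_P\le\partial P$. The function $F_P$ is Lipschitz, and almost surely, for almost every $\tau$,
$$-F_P'(\tau)=\sum_{j\in\Gamma(P)}\frac{d}{d\tau}e^{p_js}\ge s\gamma\sum_{j\in\Gamma(P)}\Phi'(g_j+\tau).\tag{14}$$

Collect the pieces into at most $n/r+1$ groups $Q$, each with at most $2r$ vertices. Define
$$X_Q(g)=\sum_{P\subseteq Q}\ \sum_{j\in\Gamma(P)}\Phi'(g_j),\qquad Y_Q=\sum_{j\in Q\cap\Gamma_r}\Phi'(g_j)\le X_Q(g),\qquad \mu_Q=\mathbb E\,Y_Q.$$
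Fix $K>0$, and integrate (14) over $[0,K/\sqrt r]$. For some $\tau$ in this interval,
$$\sum_Q\mathbb E\,X_Q(g+\tau\mathbf 1)\le\frac{C_1n}{s\gamma K}.\tag{15}$$

Next we show that the variables $Y_Q$ are concentrated. If $\Gamma_r$ is replaced by $\Gamma_R$ in their definition, the summands lie in $[0,1]$ and are independent at distance greater than $2R$. The variance of the modified sum is thus at most $N_R|Q|$, where $N_R$ depends only on $R$ and $d_{\max}$. Therefore
$$\sum_Q\mathbb E|Y_Q-\mu_Q|\le(\theta+o(1))n,\qquad \theta=2(\rho_R-\rho)+\sqrt{N_R/r}.\tag{16}$$

Let $A_Q$ be the event $\{X_Q\le\mu_Q/2\}$. Then $\mu_Q\,\mathbb P(A_Q)\le2\,\mathbb E|Y_Q-\mu_Q|$. The event depends on at most $2r$ Gaussians. By Cauchy–Schwarz, its probability after the shift is at most
$$e^{|Q|\tau^2/2}\,\mathbb P(A_Q)^{1/2}\le e^{K^2}\,\mathbb P(A_Q)^{1/2}.$$
It follows that
$$\mathbb E\,X_Q(g+\tau\mathbf 1)\ge\frac{\mu_Q}{2}\Big(1-e^{K^2}\mathbb P(A_Q)^{1/2}\Big).$$
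Sum over $Q$. Using (15), (16), the bound $\sum_Q\mu_Q\le n$ and Cauchy–Schwarz again, we get
$$\frac1n\sum_Q\mu_Q\le\frac{2C_1}{s\gamma K}+e^{K^2}\sqrt{2\theta}+o(1).$$
The right-hand side is arbitrarily small if we choose first $K$, then $R$, then $r$ large.

On the other hand, choose $L$ such that $\mathbb P(|g_j|>L)\le\rho/2$. The left-hand side is then at least $\Phi'(L)\rho/2-o(1)$ for every $r$. This is a contradiction. ∎

**Proposition 12.** *Every sequence of planar graphs of bounded degree, with $n\to\infty$, has a subsequence that satisfies the hypothesis of Corollary 5.*

*Proof.* By Helly's selection theorem, along a subsequence $\mathbb E|H_s|/n\to h(s)$ for all $s>0$.

Let $H_{s,R}^\pm=\{j:\ j\in S^\pm_{B_R(j)}\}$. By (13), $H_{s,R}^-\subseteq H_s\subseteq H_{s,R}^+$, and the two outer sets differ by $\Gamma_R$. For fixed $R$, the variance of $|H_{s,R}^-|$ is $O(n)$. Lemma 11 therefore gives $|H_s|=h(s)n+o_P(n)$.

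The functions $s\mapsto\mathbb P(j\in H_{s,R}^\pm)$ are continuous, because at each fixed $s$ the maximizers are almost surely unique. For fixed $R$ only finitely many such functions occur, since each is determined by the ball of radius $R+2$ around $j$. Hence
$$h(s-)-h(s+)\le\limsup_{n\to\infty}\mathbb E|\Gamma_R|/n$$
for every $R$. By Lemma 11, $h$ is continuous. ∎

## 6 Main result and examples

### 6.1 Main result

**Theorem 13 (Main result).** *Fix $\gamma\in(0,1]$, and run $k_n$ steps of the damped iteration, where $k_n\to\infty$ arbitrarily slowly. Then $\mathrm{att}(b)\le\mathrm{opt}(b)\le\mathrm{ub}(b)$ for all $b$, and*
$$\max_{b\le\bar b}\big(\mathrm{ub}(b)-\mathrm{att}(b)\big)\le C\gamma n+o_P(n)$$
*in each of the following cases.*

- *$G=G(n,c/n)$ with $0<c\le e$, where $\bar b=n$ and $C=c^2+c+1$.*
- *$G=G(n,c/n)$ with any $c>0$, where $\bar b=\kappa(c)n$ and $C=c^2+c+1$.*
- *$G$ is planar with degrees at most a fixed $d_{\max}$, where $\bar b=b_t$ for a fixed $t>1$, and $C=d_{\max}^2$.*

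*For $G(n,c/n)$ with $c>e$, there is a budget at which $\mathrm{ub}(b)-\mathrm{opt}(b)\ge g(c)n-o_P(n)$, where $g(c)>0$ depends only on $c$.*

*Proof.* The first case is Proposition 9. The second follows from Proposition 8 and Corollary 5. For the third, every subsequence has a further subsequence as in Proposition 12. Along it, $b_t\le h(0+)n+o_P(n)$ by Proposition 2(b), so Corollary 5 applies. The last statement is Proposition 10. ∎

**Remark 1.** Given $\varepsilon>0$, take $\gamma<\varepsilon/C$. In each of the three cases, some $k$ independent of $n$ makes the gap at most $\varepsilon n$ on the stated range, with probability at least $1-\varepsilon$, for all large $n$. Otherwise we could select a sequence $k_n\to\infty$ that contradicts the theorem. The attack and its certificate thus cost $O(m)$ operations, apart from sorting.

### 6.2 The effect of regularization

For $\delta>0$, let $y(\delta)$ be the unique positive fixed point of $T_\delta$ [8]. Let $\mathrm{att}_\delta$ be defined as in Definition 4, with $y(\delta)$ in place of $x^{(k)}$.

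**Proposition 14.** *For every $c>0$ there is $\beta>0$ such that, with probability tending to one, $G(n,c/n)$ satisfies*
$$\max_b\big(\mathrm{opt}(b)-\mathrm{att}_\delta(b)\big)\ge\beta n\qquad\text{for all }\delta>0.$$

*Proof.* We compare two trees. On the path with three vertices, let $Y$ be the score of the center and $L$ that of the ends. Then $L=\delta+1/Y$ and $Y=\delta+2/L$, so $Y-L=1/\delta>0$. Also $q(Y)=1$, where
$$q(z)=\frac\delta z+\frac2{1+\delta z}$$
is decreasing.

The second tree is a spider with four legs of length three. Let $y_i$ be the score at distance $i$ from its center. Then
$$y_0=\delta+\frac4{y_1},\quad y_1=\delta+\frac1{y_0}+\frac1{y_2},\quad y_2=\delta+\frac1{y_1}+\frac1{y_3},\quad y_3=\delta+\frac1{y_2}.$$
We have $y_1>y_3$ and $y_2y_3=1+\delta y_2$. Dividing the third equation by $y_2$ therefore gives $q(y_2)>1$ and $y_1y_2>2$.

The first of these inequalities means that $y_2<Y$. The second gives $1/y_2<\delta+1/y_0$, and hence $y_0y_1<2(1+\delta y_0)$. The first equation now yields $q(y_0)<1$, that is, $y_0>Y$.

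The last two equations give $\delta(y_2-y_3)=y_3/y_1>0$. Thus $y_3<Y$, and $y_2>\delta+1/Y=L$. Since also $y_0>L$, we get $y_1<\delta+2/L=Y$.

For some $\beta>0$, with probability tending to one, $G$ has at least $\beta n$ components of each of the two shapes. Stop the attack when it has passed all scores greater than $Y$. In each spider it has removed only the center, which isolates nothing, and it has not touched the paths. Moving one removal from a spider to the center of a path isolates two more vertices, and this can be done at least $\beta n$ times. ∎

### 6.3 The other hypotheses

Some form of tie-breaking is needed. Take an even number of disjoint paths on five vertices, and let $\gamma=0$. For large $k$, the second and fourth vertices of all the paths share the top score. Removing one of them from every path isolates $n/5$ vertices. Removing both from half of the paths isolates $3n/10$, with the same budget.

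The planar statement does not extend to all budgets. On a long cycle every score stays equal to $1$, whatever the damping, so the ranking carries no information.

## 7 Conclusions and open questions

We have shown that the unregularized Fitness iteration, with small random damping, computes a near-optimal attack together with a certificate. This covers every budget on $G(n,c/n)$ for $c\le e$. It covers an initial range of budgets on random graphs with larger mean degree and on planar graphs of bounded degree. On $G(n,c/n)$ the regularized fixed point is not near-optimal at all budgets, for any $\delta>0$.

Several questions remain open.

- For $c>e$ we proved that the certificate is not tight at some budget. We did not prove that the attack itself stays a positive fraction of $n$ away from the optimum. Does it, for every $c>e$?
- Theorem 7 uses the Poisson degree distribution. For which other degree distributions, and in particular for which power laws, are the positive levels free of atoms?
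- Lemma 11 needs separators of order $\sqrt n$, which three-dimensional lattices do not have. Can the attack be near-optimal on such graphs even when a positive fraction of the vertices shares one level?
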